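# When Can We Agree to Agree? The Neutral Domains on Which Majority Dynamics Preserve a Condorcet Winner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the majority dynamics of Botan, Rey and Terzopoulou, agents complete their preferences by copying the majority, one pair of alternatives at a time. A Condorcet winner is known to survive on strict weak orderings, but not in general. We determine what happens on every preference domain closed under renaming alternatives, for an odd number of agents and ties broken by a linear order. The winner's identity is preserved exactly on domains of strict weak orderings. With at least four alternatives, its existence is preserved on exactly two maximal domains: strict weak orderings and partial approvals. On the latter, the final majority relation is always transitive. For independent preferences drawn from a fixed distribution invariant under renaming, we also characterise when a chair can install any winner with probability tending to one as the group grows.

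## 1 Introduction

People who have no opinion on an issue often borrow one from their group. A borrowed opinion has consequences for other issues, and these can overturn an agreement that was already in place.

**Example 1.** Seven colleagues are choosing among restaurants $a$, $b$ and $c$. Two know only that they prefer $c$ to $a$, and two only that they prefer $b$ to $a$. Two prefer $a$ to both $b$ and $c$, and the last has the ranking $a\succ b\succ c$. So $a$ wins both of its majority contests and $c$ loses both.

The group first discusses $a$ and $b$. The undecided follow the majority, and the first two colleagues arrive at $c\succ a\succ b$. Next, $c$ beats $b$ by two opinions to one, and the second two arrive at $c\succ b\succ a$. Now $c$ wins both of its contests. △

Botan, Rey and Terzopoulou [2022] introduced this process, called *majority dynamics* (MD). They showed that it can destroy a Condorcet winner with $m\ge4$ alternatives (their Proposition 2) and turn a Condorcet loser into the winner with $m\ge5$ (Proposition 5). They also showed that it keeps the winner on strict weak orderings (Proposition 8). To our knowledge, these are the strongest results on the question so far.

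We extend their results from two domains to all *neutral* domains, meaning those closed under renaming alternatives. For an odd number of agents and ties broken by a linear order, we prove the following.

1. On every neutral domain not contained in the strict weak orderings, MD can replace the Condorcet winner by the Condorcet loser, already for $m\ge3$ (Theorem 1).
2. For $m\ge4$, exactly one other maximal neutral domain preserves the existence of a winner (Theorem 2). Its agents like some alternatives, dislike others, and have no opinion on the rest. On this domain MD removes every majority cycle (Proposition 2).
3. Let preferences be drawn independently from a fixed neutral distribution that is not confined to strict weak orderings. With probability tending to one as the group grows, the chair can elect any alternative other than a Condorcet loser. We determine exactly when she can also elect the loser (Theorem 3).

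Classifying domains by the behaviour of majorities is a classical theme [Sen and Pattanaik, 1969]. The closest precursor of Proposition 2 is the result of Inada [1964] that complete dichotomous preferences have a transitive majority relation. Incomplete dichotomous preferences, studied for other purposes by Terzopoulou et al. [2021], can induce any tournament, so in our setting transitivity has to come from the dynamics. Our constructions cancel margins in the manner of McGarvey [1953]. Larson et al. [2010] study which majority relations arise from neutral domains when there are no dynamics.

The power of agenda setters is also well documented [McKelvey, 1976]. Nehring et al. [2014] and Curello and Sinander [2020] analyse sequential majority votes in which consistency is imposed on the collective outcome. Under MD it is imposed on each agent, and the majorities themselves change.

Section 2 sets up the model. Section 3 classifies the domains, Section 4 treats control in random profiles, and Section 5 concludes.

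## 2 The Model

We recall the framework of Botan et al. [2022] and add some tools for building profiles.

### 2.1 Preliminaries

There are $n$ agents and a set $A$ of $m\ge3$ alternatives. A *preference* is a strict partial order $\succ$ on $A$, viewed as a set of *comparisons* $ab$. Write $U(a)$ and $D(a)$ for the sets of alternatives strictly above and strictly below $a$. Write $U[a]$ and $D[a]$ when $a$ itself is included. The words *connected*, *component* and *isolated* refer to the graph of comparable pairs. A component is *nontrivial* if it has more than one element.

In a profile, the *margin* $M_{ab}$ is the number of agents with $a\succ b$ minus the number with $b\succ a$. An alternative $w$ is the *Condorcet winner* (CW) if $M_{wa}>0$ for all $a\ne w$, and the *Condorcet loser* if $M_{wa}<0$ for all $a\neq w$.

A triple $(u,v;z)$ is *loose* if $u\succ v$ and $z$ is incomparable to both. Three kinds of preference will matter.

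- **Strict weak orderings** arrange the alternatives in tiers. Equivalently, they have no loose triple. They form the domain $\mathsf{SWO}$.
- **Partial approvals** have the form $S\times T$ for disjoint, possibly empty, sets $S,T\subseteq A$. They form the domain $\mathsf{PA}$.
- **Partial vetoes** are the partial approvals $V_{yz}=(A\setminus\{y,z\})\times\{z\}$ with $y\ne z$. Here $y$ is isolated, and $z$ is below everything except $y$.

A *domain* is a nonempty set of preferences. A domain, or a probability distribution on preferences, is *neutral* if it is invariant under permutations of $A$.

### 2.2 Majority Dynamics

An *update order* $\sigma$ lists each pair of alternatives once. When $ab$ is discussed, the *verdict* is $ab$ if $M_{ab}\ge0$ in the current profile, and $ba$ otherwise. Every agent then *adopts* the verdict $xy$. If she has $y\succ x$, nothing changes. Otherwise she adds $xy$ and takes the transitive closure, obtaining

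$$\succ\ \cup\ \big(U[x]\times D[y]\big).\tag{1}$$

The final profile is $\mathrm{MD}_\sigma(\boldsymbol P)$.

**Conventions.** The number $n$ is odd, and the pairs in $\sigma$ are oriented according to some linear order, which thereby breaks ties. Botan et al. allow any $n$ and any orientation. The counterexamples behind Theorems 1 and 2 never rely on a tie, so they apply in that setting too.

The following facts are immediate from the definition and (1).

- **(F1)** The final majority relation consists exactly of the verdicts.
- **(F2)** Adopting $xy$ puts nothing new above $x$ or below $y$, so no margin $M_{xz}$ or $M_{zy}$ decreases. A maximal alternative other than $y$ stays maximal. An isolated alternative other than $x$ and $y$ stays isolated.
- **(F3)** If $x,y\in X\subseteq A$, the effect of adopting $xy$ on comparisons within $X$ depends only on the comparisons within $X$.

A *script* is a sequence of ordered pairs, no two on the same two alternatives. To *play* it, all agents adopt its pairs in turn, whatever the majority thinks. The *lead* of a pair $xy$ is the value of $M_{xy}$ just before that pair is played. A profile *realises* the script if all leads are positive. In that case, discussing these pairs first produces exactly the scripted verdicts.

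For a fixed script, initial margins and leads are sums over agents. This gives two further facts.

- **(F4)** Suppose that each of finitely many initial margins and leads is either positive in $\boldsymbol B$, or zero in $\boldsymbol B$ and positive in $\boldsymbol Z$. Then all are positive in $K\boldsymbol B+\boldsymbol Z$ for large $K$, where the sum joins $K$ copies of $\boldsymbol B$ to $\boldsymbol Z$.
- **(F5)** If a neutral domain contains a nonempty preference, then for every ranking $v_1,\dots,v_m$ it has a profile with $M_{v_iv_j}>0$ whenever $i<j$.

For (F5), fix a preference with a maximal, non-isolated element $g$. Let $\boldsymbol Z_v$ consist of all its relabellings that send $g$ to $v$. In $\boldsymbol Z_v$, the margins $M_{vz}$ equal one positive constant, and margins not involving $v$ vanish. Take $\sum_i(m-i)\boldsymbol Z_{v_i}$.

We ignore parity when building profiles. Doubling a profile and adding one agent makes $n$ odd and keeps positive margins and leads positive.

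### 2.3 Effects on Consensus

**Definition 1.** Let $\boldsymbol P$ range over all profiles from a domain $\mathcal D$, and $\sigma$ over all update orders. On $\mathcal D$, MD

- **preserves CW identity** if a CW of $\boldsymbol P$ is always the CW of $\mathrm{MD}_\sigma(\boldsymbol P)$;
- **preserves CW existence** if $\mathrm{MD}_\sigma(\boldsymbol P)$ has a CW whenever $\boldsymbol P$ does;
- **guarantees a CW** if $\mathrm{MD}_\sigma(\boldsymbol P)$ always has a CW.

Table 1 collects the results of Section 3.

| $\mathcal D$ is contained in | Preserves identity | Preserves existence | Guarantees a CW |
|---|:-:|:-:|:-:|
| both $\mathsf{SWO}$ and $\mathsf{PA}$ | ✓ | ✓ | ✓ |
| $\mathsf{SWO}$ only | ✓ | ✓ | ✗ |
| $\mathsf{PA}$ only | ✗ | ✓ | ✓ |
| neither | ✗ | ✗ | ✗ |

*Table 1: All neutral domains, for $m\ge4$, odd $n$, and ties broken by a linear order.*

## 3 Preserving Consensus

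We begin with two positive results. The first refines the argument of Botan et al.'s Proposition 8 so that it applies to arbitrary profiles. Let $t_{aw}$ be the number of agents for whom $(b,w;a)$ is initially loose for some $b$.

**Proposition 1.** *If initially $M_{wa}>t_{aw}$ for all $a\ne w$, then $w$ is the final CW for every update order. In particular, MD preserves CW identity on $\mathsf{SWO}$.*

*Proof.* Consider an agent with $U(w)\subseteq U(a)$. This inclusion persists as long as $w$ loses no discussion. Indeed, suppose that adopting $xy$, with $y\ne w$, puts $u$ above $w$. Then $u\in U[x]$ and $y\succ w$. Hence $y\succ a$, and (1) also puts $u$ above $a$. Since $a\notin U(a)$, this agent never acquires $aw$ while $w$ is undefeated.

Any other agent initially has some $b\succ w$ with $b\not\succ a$. Then either $a\succ w$ or $(b,w;a)$ is loose. So $M_{wa}$ falls by at most $t_{aw}$ while $w$ is undefeated, and $w$ cannot suffer a first defeat. ∎

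**Proposition 2.** *For an odd number of agents with partial approvals, and ties broken by a linear order, the final majority relation is transitive for every update order.*

*Proof.* By (F1), it suffices to show that the verdicts contain no cycle. Suppose that $vu$ is the first verdict to close one, and let $G$ be the acyclic graph of earlier verdicts. Let $C$ be the cycle formed by $vu$ and a *longest* path from $u$ to $v$ in $G$. For no arc $xy$ of $C$ does $G$ contain a path of length at least two from $x$ to $y$. For $vu$ this follows from acyclicity, and for the other arcs from the choice of path.

Fix an agent with initial preference $S\times T$. She *backs* an arc $xy$ of $C$ if she has $x\succ y$ just before it is discussed, and *opposes* it if she then has $y\succ x$. Every arc that she does not oppose belongs to her final ranking.

If she backs $xy$, there is a chain from $x$ to $y$ made of her initial comparisons and earlier verdicts that she accepted. By the choice of $C$, this chain uses an initial comparison. So her final ranking has $x\succeq p$ for some $p\in S$, and $q\succeq y$ for some $q\in T$.

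Let $x'y'$ be the next arc around $C$ that she backs, possibly $xy$ itself. For some $p'\in S$, her final ranking has

$$x'\succeq p'\succ q\succeq y.$$

The stretch of $C$ from $y$ to $x'$ therefore contains an arc that she opposes. These stretches are disjoint for different backed arcs, so she opposes at least as many arcs as she backs.

Summing over agents, the margins with which the arcs of $C$ were decided add up to at most zero. Each is nonnegative, so all were ties. But then every arc of $C$ agrees with the tie-breaking order, which is impossible. ∎

**Quality of Consensus.** We next show that one loose triple in a neutral domain suffices for a complete reversal. The following calculation will also be used in Section 4.

**Lemma 1.** *Draw one agent's preference from a neutral distribution whose support is not contained in $\mathsf{SWO}$. Let $a,b,x$ be distinct, and let $d$ be any fourth alternative, if there is one.*

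*(a) After playing $ab$, both $M_{ax}$ and $M_{xb}$ have positive expectation.*

*(b) After playing $(ab,xb)$, the expectation of $M_{xa}$ is zero and that of $M_{xd}$ is positive.*

*(c) If the support contains a preference that is neither a strict weak ordering nor a partial veto, then $m\ge4$ and $M_{xa}$ has positive expectation after $(ab,xb,xd)$.*

*Proof.* All initial margins have expectation zero. Below, $\succ$, $U$ and $D$ refer to the initial preference.

(a) Adopting $ab$ adds $ax$ when $(b,x;a)$ is loose, and adds $xb$ when $(x,a;b)$ is loose. Both events have positive probability. By (F2), neither $xa$ nor $bx$ is ever added.

(b) The first step changes neither $D[b]$ nor, when $x\not\prec b$, the set $U[x]$. So the two steps together add the sets $U[s]\times D[b]$ for those $s\in\{a,x\}$ with $s\not\prec b$. This description is symmetric in $a$ and $x$, so $M_{xa}$ has expectation zero.

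By the same description, $xd$ is new exactly when $(b,d;x)$ is loose. The pair $dx$ is new exactly when $(b,x;d)$ is loose, $d\succ a$ and $a\not\prec b$. By neutrality, the expectation of $M_{xd}$ is therefore

$$\Pr\big[(b,x;d)\text{ is loose, and not both }d\succ a\text{ and }a\not\prec b\big].$$

Take a preference in the support with a loose triple $(b,x;d)$, labelled so that $d$ is minimal among the alternatives incomparable to both $b$ and $x$. Any $a\prec d$ with $a\not\prec b$ would also be incomparable to both, contradicting minimality. So the probability is positive.

(c) We claim that such a preference has a loose triple $(d,a;x)$ and a fourth alternative $b$ that is above both or neither of $a$ and $x$. Suppose not, and fix any loose triple $(d,a;x)$. Every other $b$ is then above exactly one of $a$ and $x$.

If $b\succ x$ and $b\not\succ a$, then $(d,a;b)$ is loose and $x$ is above neither $a$ nor $b$, a contradiction. Hence all alternatives other than $a$ and $x$ are above $a$, and $x$ is isolated. If two of them satisfy $b\succ b'$, then $(b,b';x)$ is loose and $a$ is above neither $b'$ nor $x$, again a contradiction. So the preference is $V_{xa}$, which was excluded. This proves the claim.

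For a preference labelled as in the claim, playing $(ab,xb)$ leaves $(d,a;x)$ loose. Either both steps do nothing, or $D[b]$ misses the triple. Adopting $xd$ then adds $xa$. This happens with positive probability, so (b) and (F2) finish the proof. ∎

**Lemma 2.** *Let $\mathcal D\not\subseteq\mathsf{SWO}$ be neutral, and write $A=\{a,b,x,d_1,\dots,d_{m-3}\}$. Every ranking with $a$ above $b$ is the initial strict majority relation of a profile from $\mathcal D$ that realises*

$$(ab,\ xb,\ xd_1,\dots,xd_{m-3},\ xa).$$

*Proof.* Pick $R\in\mathcal D\setminus\mathsf{SWO}$, and let $\boldsymbol Z_0$ consist of its $m!$ relabellings. All initial margins of $\boldsymbol Z_0$ vanish. By Lemma 1 and (F2), the leads of $xb$ and of each $xd_j$ are positive. The lead of $xa$ is nonnegative, and it is positive unless $R$ is a partial veto.

In that remaining case, let $\boldsymbol Z_1$ contain one copy of each $V_{yz}$ with $y\ne a$. The family of all partial vetoes has zero margins, and so does the omitted family $\{V_{az}:z\ne a\}$. Hence $\boldsymbol Z_1$ has zero initial margins.

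After $(ab,xb)$, the full family has $M_{xa}=0$ by Lemma 1(b). The omitted family has $M_{xa}<0$, since $a$ stays maximal in every $V_{az}$ and $V_{ax}$ acquires $a\succ b\succ x$. By (F2), the lead of $xa$ in $\boldsymbol Z_1$ is positive. Replace $\boldsymbol Z_0$ by $K\boldsymbol Z_0+\boldsymbol Z_1$ for large $K$.

In either case we now have a profile with zero initial margins in which every lead but the first is positive. By (F4), combine it with the profile that (F5) gives for the desired ranking. ∎

**Theorem 1.** *Let $m\ge3$ and let $\mathcal D$ be neutral. MD preserves CW identity on $\mathcal D$ if and only if $\mathcal D\subseteq\mathsf{SWO}$. Otherwise, some profile from $\mathcal D$ has both a CW and a Condorcet loser, and some update order makes the loser the CW.*

*Proof.* Use Proposition 1, and Lemma 2 with $x$ ranked last. ∎

**Existence of Consensus.** To leave no winner at all, we must defeat the initial winner and also build a cycle, using only relabellings of the preferences available. This requires some facts about linear extensions, which we list from best to worst.

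A *bump* is a pair of consecutive elements that are comparable in the underlying partial order [Fishburn and Gehrlein, 1986]. We call an extension *anchored* if its first element is above its last in that partial order. An element $g$ of a partial order $Q$ is *good* if it is maximal, $D(g)\ne\varnothing$, and $D(g)$ or $Q-D[g]$ contains a comparison.

**Lemma 3.** *Let $Q$ be a finite strict partial order.*

*(a) Prescribe a maximal element to come first, a minimal element to come last, or two distinct elements in these two roles. If some comparison involves an unprescribed element, then some extension obeys the prescription and has a bump. In particular, if $Q$ has at least two comparisons, it has an anchored extension with a bump.*

*(b) If $g$ is good and $D[g]$ is not a component, there are extensions $L_1$ of $Q-D[g]$ and $L_2$ of $D(g)$, one of which has a bump, such that the first element of $L_1$ is above the last of $L_2$.*

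*(c) If $Q$ is not a partial approval, it has a good element. If it is also connected, it has an anchored extension with at least two bumps.*

*Proof.* (a) Suppose that an unprescribed element $p$ is above another unprescribed element. List the unprescribed elements outside $D[p]$, then $p$, then those in $D(p)$. Otherwise the unprescribed elements may be listed in any order, and we put one next to a prescribed element comparable to it. For the last sentence, prescribe a maximal element and a minimal element below it.

(b) Some $y\notin D[g]$ is comparable to some $z\in D[g]$. Necessarily $y\succ z$ and $z\ne g$. We may take $y$ maximal and $z$ minimal. Put $y$ first in $L_1$ and $z$ last in $L_2$, and apply (a) to a part containing a comparison.

(c) If $Q$ has a three-element chain, a maximal element heading such a chain is good. Otherwise the set $S$ of upper ends of comparisons is disjoint from the set $T$ of lower ends. Since $Q\ne S\times T$, we have $g\not\succ q$ for some $g\in S$ and $q\in T$. Any comparison $pq$ lies outside $D[g]$, so $g$ is good.

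Now let $Q$ be connected and $g$ good. If $g$ is the maximum, follow it by an extension of $D(g)$ with a bump. Otherwise take the list $L_1,g,L_2$ from (b). ∎

A *layout* of $Q$ at an element $r$ is an anchored extension $L$ of $Q-r$ in which $D(r)$ is a possibly empty final segment. The element $r$ will be the position of the initial winner. We attach three numbers to a layout:

- $\delta=|D(r)|-|U(r)|$;
- $\beta$, the number of bumps of $L$;
- $\beta'$, the number of consecutive pairs $p,q$ in $L$ that form a bump or satisfy $p\notin D(r)$ and $q\in D(r)$.

Note that $\beta'\ge\beta$.

**Lemma 4.** *Let $m\ge4$ and $Q\notin\mathsf{PA}$. Suppose that $Q$ is connected, or has at least two nontrivial components of which one has no maximum. Then some finite multiset of layouts of $Q$ satisfies*

$$\sum\delta=0,\qquad\sum(\beta-1)\ge0,\qquad\sum(\beta'-1)>0.\tag{2}$$

*Proof.* If $Q$ has a maximum or minimum $e$, then $Q-e$ has a comparison, since $Q\notin\mathsf{PA}$. Suppose first that it has exactly one, $pq$. Listing $p$ first and $q$ last gives a layout at $e$ with $\delta=\pm(m-1)$. At any fourth element there is a layout with $\delta=\mp1$ and $\beta\ge2$. It begins with $e,p,q$ if $e$ is the maximum, and ends with $p,q,e$ if $e$ is the minimum. One copy of the first layout and $m-1$ copies of the second satisfy (2).

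We may thus assume that deleting a maximum or minimum leaves at least two comparisons. It suffices to find layouts with $\beta\ge1$ of three kinds: one with $\delta>0$, one with $\delta<0$, and one with $\beta'\ge2$. Copies of the third can then be balanced by copies of one of the first two.

*Suppose that $Q$ has a maximum $g$.* Lemma 3(a) gives a layout at $g$ of the first kind. For minimal $r$, every extension of $Q-r$ starts with $g$ and is a layout of the second kind. If $Q-\{g,r\}$ has a comparison for some minimal $r$, we can arrange a second bump, giving the third kind.

Otherwise every minimal element occurs in every comparison of $Q-g$. Then $Q$ consists of $g$, a minimum, and $m-2\ge2$ mutually incomparable elements between them. A layout at one of these has $\beta=2$.

*Suppose that $Q$ has no maximum.* There is a good $g$ for which $D[g]$ is not a component. If $Q$ is connected, use Lemma 3(c). Otherwise take a maximal element of a component without a maximum. By Lemma 3(b), the list $L_1,L_2$ is a layout at $g$ with $\delta>0$, $\beta\ge1$ and $\beta'\ge2$.

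By Lemma 3(a), it remains to find a non-isolated minimal $r$ such that $Q-r$ has at least two comparisons. If $Q$ has a minimum, take it. Otherwise our hypotheses give two non-isolated minimal elements and at least three comparisons. No comparison involves both elements, so one of them is avoided by at least two comparisons. ∎

**Theorem 2.** *Let $m\ge4$ and let $\mathcal D$ be neutral. For odd $n$ and ties broken by a linear order, MD preserves CW existence on $\mathcal D$ if and only if $\mathcal D\subseteq\mathsf{SWO}$ or $\mathcal D\subseteq\mathsf{PA}$.*

*Proof.* Propositions 1 and 2 give sufficiency. For necessity, take $R\in\mathcal D\setminus\mathsf{SWO}$ and $Q\in\mathcal D\setminus\mathsf{PA}$, possibly equal. We construct a profile with a CW $w$ that realises a script in which every alternative loses at least once. By (F1), no CW remains. The following three cases are exhaustive.

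*Case 1: $Q$ satisfies the hypothesis of Lemma 4.* Write $A=\{w,u_1,\dots,u_k\}$, with $k=m-1$ and indices modulo $k$. Adoption commutes with reversing all preferences and pairs. Apply Lemma 2 to the reversed domain, with $(a,b,x)=(u_2,u_1,w)$ and $x$ ranked last. Reversing back gives a profile $\boldsymbol Z$ from $\mathcal D$ with CW $w$. It realises a script consisting of $u_1u_2$ followed by all pairs $u_iw$ in some order. Extend this script by

$$u_2u_3,\ u_3u_4,\ \dots,\ u_ku_1.$$

Given a layout $(p_1,\dots,p_k)$ at $r$, form $k$ agents, its *rotations*. Agent $j$ holds $Q$ with $r$ renamed $w$ and each $p_i$ renamed $u_{i+j}$. Their initial margins $M_{wu_i}$ all equal $\delta$.

Inserting $r$ immediately before $D(r)$, or last if $D(r)$ is empty, gives a linear extension of $Q$. For each agent, every scripted pair either agrees with her copy of this extension or is reversed in her initial preference. The pairs of the second type are $p_kp_1$ and the pairs $zr$ with $z\in D(r)$. Her preference therefore stays inside this extension throughout.

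Consequently, exactly one rotation opposes each pair $u_iu_{i+1}$, and exactly $|D(r)|$ oppose each pair $u_iw$. Once all pairs $u_iw$ have been played, every element outside $D[r]$ is above $r$, and hence above $D(r)$. The leads among the rotations are thus at least

- $\beta-1$ for $u_1u_2$;
- $-\delta$ for each $u_iw$;
- $\beta'-1$ for each remaining pair.

Let $\boldsymbol B$ consist of the rotations of the layouts in Lemma 4. By (2), its initial margins $M_{wu_i}$ vanish, all its leads are nonnegative, and those of $u_2u_3,\dots,u_ku_1$ are positive. By (F4), $K\boldsymbol B+\boldsymbol Z$ is as required for large $K$.

*Case 2: $Q$ has exactly one nontrivial component and a nonempty set $Y$ of isolated elements.* Write the component as $\{u_1,\dots,u_k\}$ and choose $w\in Y$. The component is not a partial approval, so Lemma 3(c) gives it an anchored extension with at least two bumps. The script is $u_1u_2$, then all $u_1y$ with $y\in Y$, then $u_2u_3,\dots,u_ku_1$.

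Let $\boldsymbol B$ consist of the $k$ rotations of this extension, with $Y$ left isolated. As before, each agent stays inside her extension followed by $Y$. So the pairs $u_iu_{i+1}$ have positive leads, and the pairs $u_1y$ have nonnegative leads. The initial margins involving $w$ vanish.

In the profile of all relabellings of $R$, the initial margins vanish, and the pairs $u_1y$ have positive leads by Lemma 1(a) and (F2). By (F4) and (F5), we can add agents to obtain a profile $\boldsymbol Z$ with CW $w$ in which these leads remain positive. Take $K\boldsymbol B+\boldsymbol Z$ for large $K$.

*Case 3: $Q$ has at least two nontrivial components, and each has a maximum.* First consider four alternatives $X=\{w,a,b,c\}$ and the script $(wb,ab,aw,wc,ca)$. The table gives the contributions of one agent of each type.

| Agents | Preference | Initial $M_{wa},M_{wb},M_{wc}$ | Leads of $wb,ab,aw,wc,ca$ |
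|:-:|:-:|:-:|:-:|
| 4 | $\{bw,ca\}$ | $0,-1,0$ | $-1,0,1,-1,1$ |
| 5 | $\{wb,ca\}$ | $0,1,0$ | $1,0,0,-1,1$ |
| 2 | $\{ba,wc\}$ | $0,0,1$ | $0,-1,-1,1,0$ |
| 8 | $\{ab,wc\}$ | $0,0,1$ | $0,1,0,1,-1$ |
| 1 | $\{wa,cb\}$ | $1,0,0$ | $0,0,-1,0,0$ |
| Total | | $1,1,10$ | $1,6,1,1,1$ |

So $w$ is the initial CW on $X$, and the script is realised.

Now take the maxima $g,g'$ of two nontrivial components of $Q$, and maximal elements $h$ of $D(g)$ and $h'$ of $D(g')$. These four elements induce exactly $\{gh,g'h'\}$, and no other element is above any of them. Each preference in the table is thus the restriction to $X$ of a relabelling of $Q$ in which nothing outside $X$ is above a member of $X$. Let $\boldsymbol B$ consist of these twenty relabellings.

Precede the script by all pairs $wy$ with $y\notin X$. In $\boldsymbol B$, these steps put nothing new above a member of $X$. Their initial margins and leads are therefore nonnegative, and by (F3) the table remains valid. Let $\boldsymbol Z$ be a profile from (F5) with $w$ on top. There the initial margins of the pairs $wy$ are positive, and so are their leads by (F2). Take $K\boldsymbol B+\boldsymbol Z$ for large $K$. ∎

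The bound $m\ge4$ is necessary, because for three alternatives and odd $n$ existence is always preserved [Botan et al., 2022, Proposition 1]. We can now fill in the last column of Table 1.

**Corollary 1.** *Let $m\ge3$ and let $\mathcal D$ be neutral. For odd $n$ and ties broken by a linear order, MD guarantees a CW on $\mathcal D$ if and only if $\mathcal D\subseteq\mathsf{PA}$.*

*Proof.* Proposition 2 gives sufficiency. Let $Q\in\mathcal D\setminus\mathsf{PA}$. If $Q$ is connected, the rotations of the extension in Lemma 3(c) realise a cycle through all of $A$, as in Case 2 above. If it is disconnected, then $m\ge4$ and $Q\notin\mathsf{SWO}$, so Theorem 2 applies. ∎

## 4 Controlling Consensus

The counterexamples above were built by hand. We now show that the chair's power to change the winner is typical of large neutral electorates. Let $W(\boldsymbol P)$ be the set of alternatives that are the final CW for some update order.

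We use two standard facts about independent, identically distributed agents. First, a sum of $n$ independent variables in $[-1,1]$, each with mean $\varepsilon>0$, is nonpositive with probability at most $e^{-\varepsilon^2n/2}$ [Hoeffding, 1963]. The second concerns sums with mean zero.

- **(F6)** Suppose that finitely many sums over agents have mean zero, and are all positive on some profile from the support. Then they are all positive with probability bounded away from zero for large $n$.

Indeed, by the central limit theorem the vector of sums, divided by $\sqrt n$, converges to a Gaussian whose support is the span of the single-agent vectors. The open positive orthant meets that span, so it has positive Gaussian measure.

**Theorem 3.** *Fix $m\ge3$ and a neutral distribution whose support is not contained in $\mathsf{SWO}$. Let $\boldsymbol P$ consist of $n$ independent draws, with $n$ odd. For some $c>0$ depending on the distribution, the following hold.*

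*(a) With probability $1-O(e^{-cn})$, the set $W(\boldsymbol P)$ contains every alternative that is not a Condorcet loser.*

*(b) If the support contains a preference that is neither a strict weak ordering nor a partial veto, then $W(\boldsymbol P)=A$ with probability $1-O(e^{-cn})$.*

*(c) Otherwise, the probability that $W(\boldsymbol P)\ne A$ is bounded away from zero for large $n$.*

*Proof.* Consider all margins that Lemma 1 shows to have positive expectation, over all choices of $a,b,x,d$. There are finitely many, and each is a sum of independent contributions because its script is fixed. So all are positive with probability $1-O(e^{-cn})$. Assume this for (a) and (b).

(a) If $x$ is not a Condorcet loser, choose $b$ with $M_{xb}\ge0$. Discuss this pair first, with ties broken in favour of $x$. By Lemma 1(a), $x$ now has a positive margin against every remaining alternative. Discuss all its other pairs next, as in Proposition 10 of Botan et al. By (F2), $x$ wins each time.

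(b) Given any $x$, first discuss a pair not containing it, and call the verdict $ab$. Continue with $xb$, then $xd$ for a fourth alternative $d$, then the remaining pairs containing $x$. By Lemma 1 and (F2), $x$ wins all its discussions.

(c) Here the support consists of strict weak orderings and all the partial vetoes. Obtain $\boldsymbol P^*$ from $\boldsymbol P$ by replacing each $V_{yz}$ with $(A\setminus\{z\})\times\{z\}$, and write $M^*$ for its margins. Let $\nu$ be the minimum, over $y\ne z$, of the number of agents holding $V_{yz}$. Fix a ranking $v_1,\dots,v_m$. Consider the event that both $\boldsymbol P$ and $\boldsymbol P^*$ have this ranking as their strict majority relation, and that $\nu>|M^*_{ut}|$ for all $u,t$.

The profile with $j$ copies of each $V_{yv_j}$ has

$$M_{v_iv_j}=(m-2)(j-i),\qquad M^*_{v_iv_j}=(m-1)(j-i).$$

So (F6) applies to the condition on majority relations. The condition on $\nu$ holds with probability tending to one, by the law of large numbers. The event therefore has probability bounded away from zero. We show that on it $v_m\notin W(\boldsymbol P)$.

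Fix an update order. Say that an alternative becomes *seeded* if it wins the first discussion in which it takes part. Suppose that $u$ is seeded and undefeated when the pair $\{u,t\}$ comes up. Then every agent contributes at least as much to the current $M_{ut}$ as to $M^*_{ut}$:

- For a strict weak ordering, only the case of incomparable $u$ and $t$ needs checking. Then $U(u)=U(t)$ initially, and the proof of Proposition 1 shows that $tu$ has not been added.
- A veto $V_{yu}$ contributes $-1$ to $M^*_{ut}$, the least possible value.
- A veto $V_{yt}$ with $y\ne u$ contains $ut$ from the start. The veto $V_{ut}$ acquired $ut$ when $u$ won its first discussion.
- A veto $V_{yz}$ with $z\notin\{u,t\}$ contributes zero to $M^*_{ut}$, and $u$ is still maximal in it by (F2).

If $t$ is not seeded at that moment, at least $\nu$ agents contribute strictly more. If $t$ has not yet been discussed, the agents with $V_{tu}$ still have $t$ isolated, and contribute $0$ instead of $-1$. If $t$ lost its first discussion to $s$, then $s\ne u$. The agents with $V_{ts}$ then have $u\succ s\succ t$, and contribute $1$ instead of $0$. Either way, $M_{ut}\ge M^*_{ut}+\nu>0$.

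Thus a seeded alternative can suffer its first defeat only against a seeded alternative earlier in the ranking. The earliest alternative that ever becomes seeded is therefore the final CW. The winner of the opening discussion is seeded, and it is not the Condorcet loser $v_m$. Hence the final CW is not $v_m$. ∎

If the support lies in $\mathsf{SWO}$ and contains a nonempty preference, then by (F5) and (F6) a CW exists with probability bounded away from zero, and by Proposition 1 it cannot be displaced. If all preferences are empty, tie-breaking lets the chair elect anyone. Together with Theorem 3, this covers every neutral distribution.

The chair in part (b) needs to observe only the first verdict. For every fixed $m\ge4$, that part applies to the uniform distribution on strict partial orders, which Botan et al. used in their experiments. With eleven agents and four alternatives, they reported that the chair could seldom install a chosen alternative. For Condorcet consensus, her probability of success tends to one as the number of agents grows. By (F5) and (F6), this remains true conditional on the initial profile having a CW.

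## 5 Conclusion

For odd electorates and ties broken by a linear order, we have classified the neutral domains on which majority dynamics preserve or guarantee a Condorcet winner. Strict weak orderings form the largest such domain that protects the winner's identity, and partial approvals the largest that always produces a winner. With at least four alternatives, a neutral domain contained in neither can lose Condorcet consensus altogether. For neutral distributions, the support alone determines whether the chair of a large group can almost always choose the winner.

Three questions remain open. Which domains are safe when neutrality is dropped, for instance under single-peakedness? How many agents are needed before the control in Theorem 3 becomes likely? And how often does the winner survive when the update order is drawn at random?
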